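\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\zug}[1]{\langle #1 \rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Mean-Payoff Richman-Bidding Games by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bidding game, two players move a token on a finite graph, and the right to make each move is sold in an auction. Under {\em Richman bidding}, the winner of the auction pays his bid to the loser. Avni, Henzinger, and Chonev proved that a strongly-connected mean-payoff game with this rule has the same value as the {\em random-turn} game, in which a fair coin selects the mover, as long as both initial budgets are positive. We give a short, self-contained proof of their theorem. A player keeps track of a single {\em debt} and bids in proportion to it. Completing a square shows that his budget dominates a multiple of the squared debt, and since the budget is bounded, the debt grows sublinearly. One strategy serves both players, and neither the weights nor the coin are perturbed. The proof gives slightly more than the original statement: with any positive budget, each player guarantees the value exactly, and his total loss after $n$ turns is $O(n^{3/4})$.
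\end{abstract}

\section{Introduction}
Games on graphs are a standard model for the ongoing interaction of two opposing parties. A token travels along the edges of a finite graph, and the infinite path that it traces decides the outcome. In a {\em bidding game}, the mover in each turn is selected by an auction. We consider {\em Richman bidding} \cite{LLPU96,LLPSU99}: one unit of money is divided between the players, they bid simultaneously, and whoever bids more hands his bid to his opponent and moves.

Lazarus et al.~\cite{LLPU96,LLPSU99} solved these games for reachability objectives by relating them to {\em random-turn} games, where a fair coin replaces the auction. Avni, Henzinger, and Chonev~\cite{AHC} extended the relation to {\em mean-payoff} objectives. Here the vertices carry weights, and the players, Max and Min, compete over the long-run average weight. Their main theorem concerns a strongly-connected game whose random-turn version has value $c$. It states that with any positive budget, Min can hold the payoff to at most $c$, and Max can secure at least $c-\epsilon$, for every $\epsilon>0$.

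We give a simpler proof of this theorem. The idea can be seen on two vertices.

\begin{example}
\label{ex:two}
Take two vertices with weights $1$ and $-1$, and all four edges. To secure payoff $0$, Max needs to win half of the biddings in the long run. He keeps a {\em debt} $D$, which goes up by $1$ when he loses, and down by $1$, but never below $0$, when he wins. Suppose that he owns $a(D^2+1)$, for some $a>0$, and bids $2aD$. If he wins, he is left with $a(D-1)^2$. If he loses, he owns at least $a(D+1)^2$. So by drawing $a$ from his savings in each turn, he can keep $aD^2$ in hand. Lowering $a$ between turns only releases money. He can therefore use a factor $a_n$ proportional to $n^{-3/2}$ in turn $n$, small enough that his initial budget covers $\sum_n a_n$. He never owns more than $1$, so $a_nD^2\le 1$. Thus after $n$ turns, his losses outnumber his wins by only $O(n^{3/4})$.\hfill\qed
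\end{example}

On a general strongly-connected graph, we multiply this bid by the {\em strength} of the current vertex, a notion from \cite{AHC}, and the calculation stays the same (Lemma~\ref{lem:square}). Strengths are defined from {\em potentials}. We prove in a few lines that potentials exist and that they determine the value of the random-turn game, so the proof of the main theorem quotes no result on bidding games or stochastic games.

\paragraph*{Earlier proofs}
The proof in \cite{AHC} treats the players separately. Min restarts a linear strategy on infinitely many portions of his budget. Max distorts the weights, divides the accumulated weight into blocks, and bids in a different currency in each block, which calls for buffer blocks and a case analysis of the crossings. The same paper outlines a non-constructive proof that rests on results about one-counter stochastic games. Avni, Henzinger, and \v{Z}ikeli\'c \cite{AHZ}, building on \cite{AHI}, found a shorter construction that covers a whole family of bidding rules.

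The simplest earlier proof that we know of, and the closest to ours, is by Avni, Jecker, and \v{Z}ikeli\'c \cite[Sections~2.2 and~2.3]{AJZ}. In the two-vertex game, Max bids a fixed fraction of his budget. A win is counted as $1+\epsilon$ losses, the fraction is tuned to $\epsilon$ by a logarithmic ``shift function'', and the budget obeys an exponential invariant. The strategy is carried to general graphs by the framework of \cite{AHC,AHI,AHZ}. When wins and losses count unequally, that framework uses the potentials of a game with a {\em biased} coin, whose existence is quoted, and it returns to the fair coin by the continuity of the value in the bias, which is quoted as well (see \cite[Section~4]{AHZ}). The outcome is an $\epsilon$-optimal strategy, so Min's exact guarantee needs a further argument. A recent study \cite{AAE} lists the constructions of \cite{AHC} and \cite{AJZ} as the two known explicit ones, both $\epsilon$-optimal.

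All these constructions keep Max's accumulated weight bounded from below, and they perturb the game to make room for this. We allow a sublinear loss instead. This removes the parameter $\epsilon$, the shift function, the biased game, the continuity theorem, and the separate treatment of Min.

\paragraph*{Further related work}
From \cite{AHC} we take potentials, strengths, the idea of bidding a multiple of the strength, and the inequality in Lemma~\ref{lem:energy}, which we prove again. Our contribution is the choice of the multiple and its analysis, and these draw on classical ideas. The debt follows Lindley's queueing recursion \cite{Lin52}. Controlling an average through the square of a deficit is the method of Blackwell's approachability theorem \cite{Bla56}, and a square with decreasing coefficients underlies the inequalities of H\'ajek and R\'enyi \cite{HR55} and Chow \cite{Cho60}. Enforcing a law of large numbers by betting is the theme of game-theoretic probability \cite{SV01}. In that setting, Kumon and Takemura \cite{KT08} stake a fraction of the capital that is proportional to the past average, and quadratic capital processes appear in \cite{SV01,MT12}. We obtain potentials by the standard vanishing-discount method (see \cite{Put05}). Their equation is also studied for tug-of-war \cite{APSS12} and for general stochastic games \cite{AGH15}. Finally, Asadi et al.~\cite{AHG26} extend the connection with stochastic games to graphs that mix bidding and turn-based vertices, which we do not consider.

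\section{Preliminaries}
Games are played on a finite directed graph $\zug{V,E}$. We write $N(v)=\{u:\zug{v,u}\in E\}$ for the {\em neighbors} of $v$, and we assume that this set is never empty. The graph is {\em strongly-connected} if every vertex has a path to every other vertex. A {\em bottom strongly-connected component} (BSCC) is a strongly-connected component that no edge leaves.

\paragraph*{Bidding, strategies, and plays}
The players have non-negative budgets whose sum is $1$. In turn $n=1,2,\ldots$, the token is on a vertex $v_n$, and the players simultaneously bid real numbers between $0$ and their current budgets. The higher bidder pays his bid to the other player and chooses $v_{n+1}\in N(v_n)$. Ties may be resolved in any way. A {\em strategy} maps the history so far to a bid and a neighbor. It {\em guarantees} a property if the resulting play has the property however the opponent behaves.

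\paragraph*{Objectives}
A {\em mean-payoff} game $\G=\zug{V,E,w}$ has weights $w:V\to\R$. The {\em energy} after $n$ turns is $\En_n=\sum_{i=1}^n w(v_i)$, and the {\em payoff} is $\liminf_{n\to\infty}\En_n/n$. Player~1, called Max, wants it to be high, and Player~2, called Min, wants it to be low. In a {\em parity} game, the vertices carry integer indices, and Player~1 wins when the largest index that occurs infinitely often is odd.

\paragraph*{Threshold budgets}
A number $t\in[0,1]$ is a {\em threshold budget} at $v$ if, starting from $v$, Player~1 can guarantee his objective whenever his budget exceeds $t$, and Player~2 can guarantee its failure whenever his own budget exceeds $1-t$.

\paragraph*{Random-turn games}
The game $\RT(\G)$ has the graph and weights of $\G$ and no budgets. In each turn, an independent fair coin selects the player who chooses $v_{n+1}$. It has {\em value} $c$ at $v$ if, starting from $v$, Max can make the expected payoff at least $c$ and Min can make it at most $c$. When all vertices have the same value, we denote it by $\MP(\RT(\G))$. In \cite{AHC}, the toss and the move are two steps of equal weight, which gives the same payoff.

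\section{Mean-Payoff Bidding Games}
We recall the notion of value from \cite{AHC}.

\begin{definition}
\label{def:value}
({\bf Mean-payoff value}) Let $\G$ be strongly-connected and let $r\in(0,1)$. We write $\MP^r(\G)=c$ if Min can guarantee payoff at most $c$ with every budget above $r$ and, for every $\epsilon>0$, Max can guarantee payoff at least $c-\epsilon$ with every budget above $1-r$.
\end{definition}

The final equality in the following theorem is the main result of \cite[Theorem~13]{AHC}.

\begin{theorem}
\label{thm:main}
Let $\G$ be a strongly-connected mean-payoff game with Richman bidding. Then $\RT(\G)$ has the same value $c$ at all vertices, and there is a constant $K$, depending only on $\G$, such that from every vertex and for every $B\in(0,1]$,
\begin{itemize}
\item Max, with initial budget $B$, can guarantee that $\En_n\ge cn-Kn^{3/4}/\sqrt{B}$ for all $n\ge1$, and
\item Min, with initial budget $B$, can guarantee that $\En_n\le cn+Kn^{3/4}/\sqrt{B}$ for all $n\ge1$.
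\end{itemize}
In particular, with any positive budget, Max can guarantee payoff at least $c$ and Min can guarantee payoff at most $c$. Thus $\MP^r(\G)=\MP(\RT(\G))$ for every $r\in(0,1)$.\footnote{The two conditions of Definition~\ref{def:value} then hold for $r\in\{0,1\}$ too, where one of them is vacuous.}
\end{theorem}

We prove the theorem in Sections~\ref{sec:potential}--\ref{sec:proof}. We first recall how it yields the threshold budgets of \cite{AHC} on general graphs. The reduction to BSCCs is from \cite{AHC}, and the idea of deducing parity from mean-payoff is from \cite{AJZ}. For this consequence only, we quote the solution of reachability games.

\begin{theorem}[\cite{LLPU96,LLPSU99}]
\label{thm:reach}
Consider Richman bidding on a finite graph with two terminal vertices $t_1$ and $t_2$, in which every vertex has a path to at least one of them. For every vertex $v$ there is $R(v)\in[0,1]$ such that, from $v$, Player~1 can force the token to $t_1$ with any budget above $R(v)$, and Player~2 can force it to $t_2$ with any budget above $1-R(v)$.
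\end{theorem}

\begin{theorem}
\label{thm:thresholds}
Under Richman bidding on a finite graph, threshold budgets exist at every vertex for parity objectives and for the mean-payoff objectives ``payoff $\ge0$'' and ``payoff $>0$''.
\end{theorem}
\begin{proof}
We claim that each BSCC $S$ has an {\em owner}, who wins from all its vertices with any positive budget. For mean-payoff objectives, this follows from Theorem~\ref{thm:main} by comparing the value of $S$ with $0$. For parity objectives, give weight $1$ to a vertex $u$ of largest index in $S$ and weight $0$ to the others. In the random-turn game on $S$, let Max move along shortest paths to $u$. Then $u$ is visited in every block of $|S|$ turns in which he wins all the tosses, so the value is at least $2^{-|S|}/|S|>0$. By Theorem~\ref{thm:main}, the player who is favored by the index of $u$ can take the role of Max and force infinitely many visits to $u$.

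For $i\in\{1,2\}$, merge the BSCCs that Player~$i$ owns into a terminal $t_i$, which is isolated if he owns none. Every vertex has a path to a terminal, so Theorem~\ref{thm:reach} applies. A player whose budget exceeds his bound in that theorem by $2\delta>0$ sets $\delta$ aside and plays as if it belonged to his opponent. He reaches a BSCC that he owns with a budget of at least $\delta$, and he wins from there, since the objectives ignore finite prefixes. Hence $R$ gives the threshold budgets.
\end{proof}

\subsection{Potentials and strengths}
\label{sec:potential}
Fix a strongly-connected game $\G=\zug{V,E,w}$. For $g:V\to\R$, define
\[
Mg(v)=\frac12\Big(\max_{u\in N(v)}g(u)+\min_{u\in N(v)}g(u)\Big).
\]
The operator $M$ commutes with adding a constant, and it does not increase distances in the maximum norm $\|\cdot\|$.

\begin{lemma}
\label{lem:potential}
There are $c\in\R$ and a {\em potential} $\Po:V\to[0,\infty)$ such that
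\begin{equation}
\label{eq:potential}
\Po+c=w+M\Po.
\end{equation}
\end{lemma}
\begin{proof}
For $\lambda\in[\frac12,1)$, the contraction $g\mapsto w+\lambda Mg$ has a fixed point $g$, and $(1-\lambda)\|g\|\le\|w\|$. Put $h_\lambda=g-\min g$ and $c_\lambda=(1-\lambda)\min g$. Then
\[
h_\lambda+c_\lambda=w+\lambda Mh_\lambda,\qquad h_\lambda\ge0,\qquad |c_\lambda|\le\|w\|.
\]
So along every edge $\zug{v,u}$ we have $\frac14h_\lambda(u)\le\lambda Mh_\lambda(v)\le h_\lambda(v)+2\|w\|$. The function $h_\lambda$ vanishes at some vertex, from which every vertex is reachable in fewer than $|V|$ steps. Hence $h_\lambda$ is bounded independently of $\lambda$. Take for $(\Po,c)$ a limit point of $(h_\lambda,c_\lambda)$ as $\lambda\to1$.
\end{proof}

Fix such $\Po$ and $c$. Dividing $w$, $c$, and $\Po$ by a positive number affects only the constant $K$ in Theorem~\ref{thm:main}, so we assume that $0\le\Po\le1$. Let $v^+$ and $v^-$ be neighbors of $v$ of largest and smallest potential. The {\em strength} of $v$ is
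\[
\St(v)=\tfrac12\big(\Po(v^+)-\Po(v^-)\big)\in[0,1],\qquad\text{so that}\qquad \Po(v^\pm)=M\Po(v)\pm\St(v).
\]
In a play of either $\G$ or $\RT(\G)$, let
\[
x_n=\begin{cases}+\St(v_n)&\text{if Min moves in turn $n$,}\\ -\St(v_n)&\text{if Max moves in turn $n$.}\end{cases}
\]

\begin{lemma}
\label{lem:energy}
If all the moves of Max are of the form $v\to v^+$, then $\En_n\ge cn-1-(x_1+\dots+x_n)$ for all $n$.
\end{lemma}
\begin{proof}
Whoever moves in turn $i$, we have $\Po(v_{i+1})\ge M\Po(v_i)-x_i$. By~\eqref{eq:potential}, this says that $w(v_i)\ge c-x_i+\Po(v_i)-\Po(v_{i+1})$. Sum over $i\le n$.
\end{proof}

\subsection{An optimal strategy in strongly-connected mean-payoff bidding games}
\label{sec:strategy}
{\bf Max's strategy.}
Let $B>0$ be Max's initial budget, and let $a_n=\frac B3n^{-3/2}$. This sequence decreases and its sum is less than $B$. Define Max's {\em debt} before turn $n$ by
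\[
D_1=0,\qquad D_{n+1}=\max\{0,\,D_n+x_n\}.
\]
In turn $n$, Max bids $2a_nD_n\St(v_n)$, and he moves to $v_n^+$ if he wins.

\medskip\noindent{\bf Correctness.}
Let $B_n$ be Max's budget before turn $n$.

\begin{lemma}
\label{lem:square}
Max can afford all his bids, and $B_n\ge a_nD_n^2+\sum_{i\ge n}a_i$ for all $n\ge1$.
\end{lemma}
\begin{proof}
The inequality holds for $n=1$. Assume it for $n$. The bid in turn $n$ is at most $2a_nD_n\le a_n(D_n^2+1)\le B_n$, so Max can afford it. If he wins he pays his bid, and if he loses he receives at least as much. In both cases,
\begin{align*}
B_{n+1}\;\ge\;B_n+2a_nD_nx_n
&\;\ge\;a_n\big(D_n^2+2D_nx_n+1\big)+\sum_{i>n}a_i\\
&\;\ge\;a_n(D_n+x_n)^2+\sum_{i>n}a_i
\;\ge\;a_{n+1}D_{n+1}^2+\sum_{i>n}a_i.\qedhere
\end{align*}
\end{proof}

\subsection{The values of the two games}
\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation~\eqref{eq:potential} remains true when $w$, $c$, and $\Po$ are replaced by $-w$, $-c$, and $1-\Po$. So each lower bound on $\En_n-cn$ that we prove for Max gives the same lower bound on $cn-\En_n$ for Min, and it suffices to argue for Max.

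{\em The bidding game.} Let Max follow the strategy above. Since $B_{n+1}\le1$, Lemma~\ref{lem:square} gives
\[
x_1+\dots+x_n\;\le\;D_{n+1}\;\le\;a_{n+1}^{-1/2}\;=\;\sqrt{3/B}\,(n+1)^{3/4}\;\le\;3n^{3/4}/\sqrt B.
\]
By Lemma~\ref{lem:energy}, $\En_n\ge cn-4n^{3/4}/\sqrt B$.

{\em The random-turn game.} It remains to identify $c$ as the value of $\RT(\G)$. Let Max always move from $v$ to $v^+$, and fix any initial vertex and any strategy of Min. We apply the textbook proof of the strong law of large numbers to $X_n=x_1+\dots+x_n$. The sign of each $x_n$ is set by a fresh fair coin, so $\Exp[x_ix_j]=0$ for $i\ne j$, and $\Exp[X_n^2]\le n$. Hence $\sum_k(X_{k^2}/k^2)^2$ has finite expectation, and almost surely $X_{k^2}/k^2\to0$. Since $|X_n-X_{k^2}|\le2k$ for $k^2\le n<(k+1)^2$, also $X_n/n\to0$. By Lemma~\ref{lem:energy}, the payoff is almost surely at least $c$. By symmetry, Min can make it almost surely at most $c$. Thus $\RT(\G)$ has value $c$ at every vertex.
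\end{proof}

\subsection{Remarks}
\subsubsection{The rate of convergence}
Lemma~\ref{lem:square} holds for every positive non-increasing sequence $a_n$ with sum at most $B$, and it yields $\En_n\ge cn-1-a_{n+1}^{-1/2}$. With $a_n$ proportional to $B/(n\log^2(n+1))$, the term $n^{3/4}$ in Theorem~\ref{thm:main} improves to $\sqrt n\log(n+1)$.

\subsubsection{Strategy complexity}
The moves of our strategy depend only on the current vertex. Its bids use two more variables, namely the turn number and the debt. To update them, a player needs to observe only who won each bidding. He need not know his opponent's bids, and a positive lower bound on his initial budget is all that he needs to know about the money.

\section{Discussion and Future Directions}
We derived the equivalence between strongly-connected mean-payoff Richman-bidding games and random-turn games from one quadratic invariant on the budget. The resulting strategies are exactly optimal for both players, so the advantage that the $\liminf$ in the payoff gives to Min does not affect what either player can guarantee. We have not revisited the results of \cite{AHC} on computational complexity and promptness.

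Two questions remain. First, we have not determined the smallest order of loss that a single strategy can guarantee for all $n$ at once. Second, Lemma~\ref{lem:square} uses the fact that losing a bidding earns a player at least what winning it would cost him. This fails under poorman and taxman bidding, where some or all of the payment goes to a bank, and for which \cite{AHI,AHZ} prove an equivalence with biased random-turn games. It would be interesting to find an equally short invariant for those rules.

\small
\begin{thebibliography}{99}

\bibitem{AGH15}
M.~Akian, S.~Gaubert, and A.~Hochart.
Hypergraph conditions for the solvability of the ergodic equation for zero-sum games.
In {\em Proc. CDC}, 2015. arXiv:1510.05396.

\bibitem{AAE}
S.~Almagor, G.~Avni, and J.~Ewaied.
Analyzing the interaction of optimal strategies in mean-payoff bidding games.
arXiv:2608.07383, 2026.

\bibitem{APSS12}
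T.~Antunovi\'c, Y.~Peres, S.~Sheffield, and S.~Somersille.
Tug-of-war and infinity Laplace equation with vanishing Neumann boundary condition.
{\em Comm. Partial Differential Equations}, 37, 2012. arXiv:1109.4918.

\bibitem{AHG26}
A.~Asadi, T.~A. Henzinger, E.~Kafshdar Goharshady, P.~Kebis, and K.~Mallik.
Generalized bidding games: Where bidding and stochastic games meet.
arXiv:2606.29420, 2026.

\bibitem{AHC}
G.~Avni, T.~A. Henzinger, and V.~Chonev.
Infinite-duration bidding games.
{\em J. ACM}, 66(4), 2019. arXiv:1705.01433, whose numbering we follow.

\bibitem{AHI}
G.~Avni, T.~A. Henzinger, and R.~Ibsen-Jensen.
Infinite-duration poorman-bidding games.
In {\em Proc. WINE}, 2018. arXiv:1804.04372.

\bibitem{AHZ}
G.~Avni, T.~A. Henzinger, and \DJ.~\v{Z}ikeli\'c.
Bidding mechanisms in graph games.
In {\em Proc. MFCS}, 2019. arXiv:1905.03835.

\bibitem{AJZ}
G.~Avni, I.~Jecker, and \DJ.~\v{Z}ikeli\'c.
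Infinite-duration all-pay bidding games.
In {\em Proc. SODA}, 2021. arXiv:2005.06636.

\bibitem{Bla56}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
{\em Pacific J. Math.}, 6:1--8, 1956.

\bibitem{Cho60}
Y.~S. Chow.
A martingale inequality and the law of large numbers.
{\em Proc. Amer. Math. Soc.}, 11:107--111, 1960.

\bibitem{HR55}
J.~H\'ajek and A.~R\'enyi.
Generalization of an inequality of Kolmogorov.
{\em Acta Math. Acad. Sci. Hungar.}, 6:281--283, 1955.

\bibitem{KT08}
M.~Kumon and A.~Takemura.
On a simple strategy weakly forcing the strong law of large numbers in the bounded forecasting game.
{\em Ann. Inst. Statist. Math.}, 60, 2008. arXiv:math/0508190.

\bibitem{LLPSU99}
A.~J. Lazarus, D.~E. Loeb, J.~G. Propp, W.~R. Stromquist, and D.~H. Ullman.
Combinatorial games under auction play.
{\em Games and Economic Behavior}, 27(2):229--264, 1999.

\bibitem{LLPU96}
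A.~J. Lazarus, D.~E. Loeb, J.~G. Propp, and D.~Ullman.
Richman games.
In {\em Games of No Chance}, pages 439--449, 1996. arXiv:math/9502222.

\bibitem{Lin52}
D.~V. Lindley.
The theory of queues with a single server.
{\em Proc. Cambridge Philos. Soc.}, 48:277--289, 1952.

\bibitem{MT12}
K.~Miyabe and A.~Takemura.
Convergence of random series and the rate of convergence of the strong law of large numbers in game-theoretic probability.
{\em Stochastic Process. Appl.}, 122, 2012. arXiv:1103.1426.

\bibitem{Put05}
M.~L. Puterman.
{\em Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 2005.

\bibitem{SV01}
G.~Shafer and V.~Vovk.
{\em Probability and Finance: It's Only a Game!}
Wiley, 2001.

\end{thebibliography}
\end{document}
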